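# Necessary and Sufficient Schedules for the Convergence of an ACO Algorithm in Stochastic Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gutjahr's ant colony algorithm S-ACO is known to converge with probability one if the optimum is unique, the noise is normal, the sample size grows linearly and the lower pheromone bound decays like $1/\log n$. We replace these assumptions by an exact criterion for the unchanged algorithm. For nondecreasing sample sizes, a vanishing pheromone bound and a fair selection among the ants, we determine all schedules under which the stored solution is almost surely eventually optimal for every noise with a finite $p$-th moment ($p\ge1$), and likewise for every noise with an exponential moment. The construction graph and the objective are arbitrary, and ties are allowed. For a unique optimum and slowly decaying pheromone bounds, we also prove a zero-one law for each individual instance. Finally, a sequential comparison step gives convergence to a single optimal solution, with a bounded long-run average number of samples per comparison, whenever a moment of some order $p>1$ exists.

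**Keywords.** Ant colony optimization, almost sure convergence, heavy tails, lower pheromone bound, sample size, stochastic optimization.

## 1 Introduction

When the cost of a decision can only be observed by simulation, a search algorithm has two tasks. It must try new solutions often enough to find the best one, and it must compare them accurately enough not to lose it again. In *Ant Colony Optimization* (ACO), the first task is governed by a lower bound on the pheromone values and the second by the sample size.

Gutjahr [11] introduced the general-purpose algorithm S-ACO for this situation. He proved that its stored solution, its pheromone values and the walks of its ants converge to the optimum. His theorem assumes a unique optimum, normal noise, a pheromone bound of order $1/\log n$ in round $n$, and at least linear growth of the sample size. The removal of uniqueness was suggested there but not carried out.

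Later work on ACO under uncertainty includes the survey [4] and runtime analyses for stochastic shortest paths [7], [17]. For deterministic problems, Manthey et al. [15] relaxed the evaporation schedule in the convergence theorem of [10]. Closest to our question are the sufficient sample-size conditions for random search of Devroye [6] and Homem-de-Mello [13]. It is known from this line of work that light tails permit much less than linear growth. Zhou and Jiang [19] and Zhou and Spall [20] treat blind random search on general domains, with sub-Gaussian noise, a unique minimizer and linear sample sizes. Methods that keep a running mean for every visited solution (Andradóttir [1]) need only the law of large numbers, but their memory grows with the number of solutions visited, whereas S-ACO stores one solution and the pheromone values.

Our aim is a condition for S-ACO that is both necessary and sufficient, as Hajek's cooling condition [12] is for Simulated Annealing. To our knowledge, no such condition was known. Let $t_n\to0$ be the pheromone bound and $N_n$ the nondecreasing sample size, and suppose that every ant's walk is selected for comparison with probability bounded away from zero. We show that the stored solution is almost surely eventually optimal, for all noise with finite $p$-th moment, exactly if
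$$\sum_n t_n^{D}=\infty\qquad\text{and}\qquad \sum_{k\le n}t_kN_k=O(N_n^p).$$
Here $D$ is an explicit integer determined by the graph and the objective. The two schedules are thus coupled: a smaller pheromone bound compensates for heavier tails, down to noise that has only a mean.

The main difficulty, which is absent from random search, is feedback. Each replacement of the stored solution leaves old pheromone behind, and this provokes further replacements. With ties, such cascades may recur forever. Lemma 2 controls them without any assumption on the outcomes of the comparisons.

Sections 2 to 4 describe the problem and the algorithm. Section 5 contains the criterion and the zero-one law. Section 6 treats the sequential comparison.

## 2 Stochastic Combinatorial Optimization Problems

The problem is
$$\text{minimize } F(x)=\mathbb E f(x,\omega)\quad\text{over } x\in S,\tag{1}$$
where $S$ is finite and the cost $f(x,\omega)$ can be sampled by drawing independent scenarios $\omega$. Let $S^*$ be the set of minimizers. We exclude the trivial case of a constant $F$, so that $\Delta=\max F-\min F>0$.

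A *noise model* for $F$ assigns to each $x$ a cost distribution with mean $F(x)$. We consider the following classes.

- For $1\le p<\infty$, the class $\mathcal N_p$ consists of the models with $\mathbb E|f(x,\omega)|^p<\infty$ for all $x$.
- The class $\mathcal N_{\exp}$ consists of the models with $\mathbb E e^{\lambda|f(x,\omega)|}<\infty$ for all $x$ and some $\lambda>0$.

Normal and deterministic costs belong to all these classes. The class $\mathcal N_1$ contains every model in which (1) has finite values.

## 3 Ant Colony Optimization

We use the graph-based framework of [10], [11]. Solutions are encoded by walks from a fixed start node in a directed *construction graph* with $m$ arcs. No node may be visited twice. Further rules, depending only on the partial walk $u$, may forbid other continuations. A walk is complete when it has no feasible continuation. An ant extends $u$ by a feasible arc $e$ with probability
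$$\frac{\tau_e\,\eta_e(u)}{\sum_{e'\text{ feasible}}\tau_{e'}\,\eta_{e'}(u)},\tag{2}$$
where $\tau_e$ is the pheromone value and $\eta_e(u)$ a fixed attractiveness value.

Continuations of zero attractiveness are never chosen, so we count them as infeasible. The attractiveness condition of [11] says precisely that this does not delete the optimum. We identify $S$ with the set of complete walks, write $L(x)$ for the number of arcs of $x$, and put $L=\max_xL(x)$.

For $x,y\in S$, call a step of $y$ a *departure from $x$* if $x$ has an arc leaving the current node, this arc is a feasible continuation, and $y$ takes another arc. Let $d(x,y)$ be the number of departures. No complete walk is a proper initial segment of another, so $d(x,y)\ge1$ for $y\ne x$. The *depth* of the problem is
$$D=\max_{x\notin S^*}\ \min\{d(x,y):F(y)<F(x)\}.\tag{3}$$
Clearly $1\le D\le L$. If bit strings are encoded by the usual chain of binary choices, $d$ is the Hamming distance, and $D$ is the smallest number such that every non-optimal string can be improved by changing at most $D$ bits.

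## 4 The Algorithm for Stochastic Problems

The parameters are the number $s$ of ants, the evaporation factor $\rho\in(0,1)$, integer sample sizes $N_n\ge1$, and lower pheromone bounds $t_n\ge0$. Such bounds go back to Stützle and Hoos [16]. Our $t_n$ is the bound in force during round $n$, which is $\tau_{min}(n-1)$ in [11]. We put $t_1=1/m$ and **assume throughout that $t_n\to0$**. Monotonicity of $t_n$ is not required.

**Procedure S-ACO** [11]. Set $\tau_e(1)=1/m$ for all arcs. In round $n=1,2,\dots$:

1. The $s$ ants construct walks independently by (2), using $\tau(n)$. One of these walks is selected as the *challenger* $Y_n$.
2. If $n=1$, set $X_2=Y_1$. Otherwise, compare $y=Y_n$ with the *incumbent* $x=X_n$ by drawing the differences $Z_\nu=f(y,\omega_\nu)-f(x,\omega'_\nu)$ from fresh independent scenarios. Set $X_{n+1}=y$ if $Z_1+\dots+Z_{N_n}<0$, and $X_{n+1}=x$ otherwise.
3. For each arc $e$, set
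$$\tau_e(n+1)=\max\Big\{(1-\rho)\tau_e(n)+\frac{\rho\,\mathbf 1[e\in X_{n+1}]}{L(X_{n+1})},\ t_{n+1}\Big\}.\tag{4}$$

**Comments.** In step 2 the smaller estimate wins, as in the text and the proofs of [11]. We denote by $a_n(x,y)$ the probability that a challenger $y\neq x$ replaces the incumbent $x$ in round $n$.

The selection rule in step 1 is left open in [11]. It may use the past and additional simulations. We call it *fair* if, for some $\kappa>0$, each of the $s$ walks is selected with probability at least $\kappa$, given the past and these walks. Examples are the case $s=1$, uniform selection, and any rule that is replaced by uniform selection with a fixed positive probability. We put $r=1$ for a fair rule and $r=s$ otherwise.

## 5 Convergence

Let $U_n=t_1+\dots+t_n$. The criterion consists of an exploration condition and a sampling condition, the latter depending on the noise class.

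- **(E)** $\ \sum_n t_n^D=\infty$.
- **(S$_p$)** $\ \sum_{k\le n}t_kN_k=O(N_n^p)$, for $1\le p<\infty$.
- **(S$_{\exp}$)** $\ \log U_n=o(N_n)$.

Condition (E) can be met without knowing $F$, for instance by $t_n=n^{-1/L}$. For $p>1$ and nondecreasing $N_n$, condition (S$_p$) is equivalent to $U_n=O(N_n^{p-1})$; see (12) below. The sample size is therefore measured against $U_n$, and not against the number of rounds.

**Theorem 1.** *Fix the construction graph and $F$. Let $N_n$ be nondecreasing, and let $p\in[1,\infty)$ or $p=\exp$.*

*(a) For a fair selection rule, the assertion*
$$\mathbb P(X_n\in S^*\text{ for all sufficiently large }n)=1\tag{5}$$
*holds for every noise model in $\mathcal N_p$ if and only if (E) and (S$_p$) hold.*

*(b) For an arbitrary selection rule, (S$_p$) and $\sum_nt_n^{sD}=\infty$ imply (5) for every noise model in $\mathcal N_p$.*

*(c) If (5) holds, the probability that a given ant traverses an optimal walk in round $n$ tends to one, and $\tau_e(n)\to0$ almost surely on all arcs that lie on no optimal walk. If moreover $S^*=\{x^*\}$, then $\tau_e(n)\to1/L(x^*)$ almost surely for $e\in x^*$.*

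Informally, (E) ensures that every non-optimal solution is eventually abandoned, and (S$_p$) ensures that the optimal set is eventually kept. Neither can be weakened.

Theorem 1 concerns whole classes of noise. For slowly decaying pheromone bounds, including those of [11], convergence can also be decided for each single noise model.

**Theorem 2.** *Let $S^*=\{x^*\}$, let the selection rule be fair, and fix any model in $\mathcal N_1$ and any sample sizes. Suppose that $\sum_nt_n^L=\infty$ and that $t_{n+1}\ge(1-\rho)t_n>0$ for large $n$. Then $\mathbb P(X_n\to x^*)$ equals one if*
$$\sum_n\ \sum_{y\ne x^*}t_n^{\,d(x^*,y)}\,a_n(x^*,y)<\infty,\tag{6}$$
*and zero otherwise.*

The proofs rest on five lemmas, for which we fix some notation.

- $\mathcal F_n$ is the history before round $n$, and $q_n(y)$ is the probability, given $\mathcal F_n$, that a particular ant constructs $y$.
- For $n\ge2$, $M_n=\max\{\tau_e(n):e\notin X_n\}$.
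- $H=\max(1,\sup_nt_n)$, and $w(I)=\sum_{n\in I}t_n$ for a set $I$ of rounds.
- $c$ and $C$ are positive constants that do not depend on the round or the history and may change from line to line.

By (4), all pheromone values in round $n$ are positive and lie in $[t_n,H]$, and those on $X_n$ are at least $\rho/L$. Furthermore,
$$M_{n+1}=\max\{(1-\rho)M_n,\ t_{n+1}\}\quad\text{if }X_{n+1}=X_n.\tag{7}$$

We use two theorems of Lévy [18]. First, events $G_n\in\mathcal F_{n+1}$ occur infinitely often almost surely on the set where $\sum_n\mathbb P(G_n\mid\mathcal F_n)=\infty$ (the conditional Borel–Cantelli lemma). Second, $\mathbb P(G\mid\mathcal F_n)\to\mathbf 1_G$ almost surely for every event $G$ determined by the run (the zero-one law).

**Lemma 1.** *There is a constant $A>0$ such that for $n\ge2$, $x=X_n$ and $y\ne x$,*
$$c\,t_n^{d(x,y)}(t_n/M_n)^L\le q_n(y)\le CM_n^{d(x,y)},\tag{8}$$
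$$c\,q_n(y)^r\le\mathbb P(Y_n=y\mid\mathcal F_n)\le s\,q_n(y),\qquad \mathbb P(Y_n=x\mid\mathcal F_n)\ge e^{-AM_n}.\tag{9}$$
*Moreover, with conditional probability at least $ct_n$, the walk of a given ant shares a longer initial segment with $y$ than $x$ does.*

*Proof.* There are finitely many attractiveness values, all positive, so the denominator of (2) is at most $C$. Consider one step of an ant.

Suppose that $x$ has a feasible arc at the current node. Then the denominator is at least $c$. The other arcs at this node do not belong to $x$, so each feasible one has probability between $ct_n$ and $CM_n$. The arc of $x$ has probability at least $\max(c,1-CM_n)$.

If $x$ has no such arc, all feasible arcs carry pheromone in $[t_n,M_n]$. Each then has probability at least $ct_n/M_n$.

Multiplying along $y$ and using $t_n\le M_n$ gives (8). Multiplying along $x$ gives $q_n(x)\ge\max(c,1-CM_n)$, which is at least $e^{-AM_n/s}$ for large $A$. A walk can be selected only if some ant constructs it, and it must be selected if all ants do. Together with the definition of fairness, this gives (9). For the last assertion, the ant need only follow $x$ to the first disagreement with $y$ and take the arc of $y$ there. □

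**Lemma 2.** *There is $\theta\in(1-\rho,1)$ such that, whatever the replacement probabilities are,*
$$\mathbb E M_n\le C\,\bar t_n\quad(n\ge2),\qquad\text{where }\ \bar t_n=\sum_{k=1}^n\theta^{n-k}t_k.$$

*Proof.* Put $\beta=2A/\rho$ and $V(u)=1-e^{-\beta u}$. Keeping only the event $Y_n=X_n$, we obtain from (7) and (9)
$$\mathbb E(e^{-\beta M_{n+1}}\mid\mathcal F_n)\ge e^{-AM_n}\,e^{-\beta((1-\rho)M_n+t_{n+1})}=e^{-\beta((1-\rho/2)M_n+t_{n+1})}.$$
Since $V'\le\beta$, it follows that
$$\mathbb E(V(M_{n+1})\mid\mathcal F_n)\le V((1-\rho/2)M_n)+\beta t_{n+1}.$$
The ratio $V((1-\rho/2)u)/V(u)$ is continuous and smaller than one on $(0,H]$, and it tends to $1-\rho/2$ as $u\to0$. Its supremum $\theta$ therefore lies in $[1-\rho/2,1)$, and
$$\mathbb EV(M_{n+1})\le\theta\,\mathbb EV(M_n)+\beta t_{n+1}.$$
We have $\bar t_{n+1}=\theta\bar t_n+t_{n+1}$ and $V(M_2)\le1\le(m/\theta)\bar t_2$. By induction, $\mathbb EV(M_n)\le\max(\beta,m/\theta)\,\bar t_n$. Finally, concavity gives $V(u)\ge uV(H)/H$ on $[0,H]$. □

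Note that $t_n\le\bar t_n\to0$. Jensen's inequality and summation of geometric series give, for $a\ge1$ and every interval $I$ of rounds,
$$\sum_{k\le n}\bar t_k^{\,a}\le(1-\theta)^{-a}\sum_{k\le n}t_k^a,\qquad\sum_{n\in I}\bar t_n\le C(1+w(I)).\tag{10}$$

**Lemma 3.** *Let $a,\ell$ be positive integers with $\sum_nt_n^a=\infty$. Then $\sum_nt_n^a(t_n/M_n)^\ell=\infty$ almost surely.*

*Proof.* With sums over $2\le k\le n$, put
$$W_n=\sum t_k^a,\qquad Q_n=\sum t_k^a(t_k/M_k)^\ell,\qquad R_n=\sum t_k^{a-1}M_k.$$
Hölder's inequality gives $W_n^{\ell+1}\le Q_nR_n^\ell$. By Lemma 2 and (10), $\mathbb ER_n\le C(1+W_n)$. Since $W_n\to\infty$, Fatou's lemma shows that $\liminf R_n/W_n<\infty$ almost surely. Hence the nondecreasing sequence $Q_n\ge W_n(W_n/R_n)^\ell$ is almost surely unbounded. □

**Lemma 4.** *Suppose that $\sum_nt_n^{rD}=\infty$, that $\inf_na_n(x,y)>0$ whenever $F(y)<F(x)$, and that*
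$$\sum_n\bar t_n\,a_n(x,y)<\infty\tag{11}$$
*whenever $F(y)>F(x)$. Then (5) holds. If (11) also holds for all $x\ne y$ with $F(x)=F(y)$, then $X_n$ is almost surely eventually constant.*

*Proof.* By (9) and Lemma 2, for $x\neq y$,
$$\mathbb P(X_n=x,\ X_{n+1}=y)\le A\,\mathbb E(M_n)\,a_n(x,y)\le C\bar t_na_n(x,y).$$
So each transition satisfying (11) occurs only finitely often, almost surely. In particular, $F(X_n)$ increases only finitely often. As $S$ is finite, $F(X_n)$ is eventually constant.

If $X_n\notin S^*$, there is a better walk $y$ with $d(X_n,y)\le D$. By (8) and (9), the conditional probability of a strict improvement in round $n$ is then at least $c\,t_n^{rD}(t_n/M_n)^{rL}$. By Lemma 3, these bounds have an infinite sum. On the event that the final value of $F(X_n)$ is not optimal, the conditional Borel–Cantelli lemma would thus give infinitely many improvements. This event is therefore null, which proves (5). The last assertion follows from the first paragraph. □

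The next lemma serves to prove necessity. It shows that an optimal incumbent is exposed to non-optimal challengers at a rate of order $t_n$, even if all walks close to it are optimal too.

**Lemma 5.** *Let the selection rule be fair, and let $a_n(x,y)=1/2$ for all distinct $x,y\in S^*$. Let $I$ be a finite interval of rounds $n\ge2$ on which $a_n(x,y)\ge h$ for all $x\in S^*$, $y\notin S^*$. Then, with constants independent of $I$ and $h$,*
$$\mathbb P(X_n\in S^*\text{ for all }n\ge\min I)\le Ce^{-c\,h\,w(I)}.$$

*Proof.* Call round $n$ *quiet* if $Y_n=X_n$. Consider an interval $I'$ starting at round $u$ with $w(I')\le1+H$. As long as its rounds are quiet, (7) gives
$$M_n\le H(1-\rho)^{n-u}+\sum_{u<k\le n}(1-\rho)^{n-k}t_k.$$
These bounds sum over $I'$ to at most $(2H+1)/\rho$. By (9) and successive conditioning, all rounds of $I'$ are quiet with probability at least $c_0=e^{-A(2H+1)/\rho}$, given $\mathcal F_u$.

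Call an interval a *block* if its weight $w$ lies in $[1,1+H]$. Cutting from the left, we find at least $\lfloor w(I)/(1+H)\rfloor$ consecutive blocks in $I$.

Fix $z\notin S^*$. Call a challenger an *advance* if it shares a longer initial segment with $z$ than the incumbent does. If the incumbent is optimal, Lemma 1 and fairness show that $Y_n$ is an advance with conditional probability at least $c_1t_n$, where $0<c_1\le1$. Suppose that a block starts with an optimal incumbent. Summing over the position of its first non-quiet round, we see that with probability at least $c_0c_1$ this round exists and presents an advance.

Put $c_2=c_0^2c_1/2$. We claim the following for $k\ge1$. If $k$ consecutive blocks in $I$ start with an optimal incumbent sharing at least $L(z)-k$ initial arcs with $z$, then a non-optimal walk is accepted during these blocks with conditional probability at least $hc_2^k$.

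To see this, consider the advance just obtained in the first block. If it is non-optimal, it is accepted with probability at least $h$. For $k=1$ this is the only case, because the advance is $z$ itself. If it is optimal, then with probability at least $c_0/2$ it is accepted and the rest of the block is quiet, and the claim for $k-1$ applies to the remaining blocks. This proves the claim by induction.

For $k=L$ the claim covers every optimal incumbent. Applying it to successive groups of $L$ blocks bounds the probability in the lemma by $(1-hc_2^L)^{\lfloor w(I)/(L(1+H))\rfloor}$. □

**Proof of Theorem 1.** The sets $I_j=\{n\ge2:2^j\le N_n<2^{j+1}\}$, $j\ge0$, are intervals. For finite $p$, condition (S$_p$) is equivalent to
$$w(I_j)\le C\,2^{j(p-1)}\quad\text{for all }j.\tag{12}$$
Indeed, (S$_p$) gives $2^jw(I_j)\le C2^{(j+1)p}$. Conversely, (12) gives $\sum_{2\le k\le n}t_kN_k\le C\sum_{i\le j}2^{ip}\le CN_n^p$ for $n\in I_j$.

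*Sufficiency in (a) and (b).* We check the assumptions of Lemma 4. The series $\sum t_n^{rD}$ diverges by hypothesis, so $U_n\to\infty$. Put $\delta=F(y)-F(x)=\mathbb EZ_1$. If $\delta<0$, then $\mathbb P(Z_1+\dots+Z_N<0)$ is positive for every $N$ and tends to one. Hence $\inf_na_n(x,y)>0$. It remains to prove (11) for $\delta>0$.

Let $p=\exp$. Chernoff's bound gives $a_n(x,y)\le e^{-cN_n}$, which is at most $CU_n^{-2}$ by (S$_{\exp}$). By (10), $\bar U_n=\sum_{k\le n}\bar t_k\le CU_n$. Thus (11) follows from $\bar t_n/\bar U_n^2\le1/\bar U_{n-1}-1/\bar U_n$.

Let $p$ be finite. We use the Baum–Katz theorem [3] in its maximal form [9, Section 6.12]: if $\Sigma_k$ are the partial sums of centered i.i.d. variables with a finite $p$-th moment, $p\ge1$, then
$$\sum_{i\ge1}i^{p-2}\,\mathbb P\big(\max_{k\le i}|\Sigma_k|>\varepsilon i\big)<\infty\quad\text{for all }\varepsilon>0.$$
Apply this to $Z_\nu-\delta$. For $n\in I_j$ and $2^{j+1}\le i<2^{j+2}$,
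$$a_n(x,y)\le\mathbb P(|\Sigma_{N_n}|\ge\delta N_n)\le\mathbb P\big(\max_{k\le i}|\Sigma_k|>\delta i/4\big).$$
Let $g_j=\sup_{n\in I_j}a_n(x,y)$, with $g_j=0$ for empty $I_j$. Summing over $i$ gives $\sum_j2^{j(p-1)}g_j<\infty$. By (10) and (12), the series (11) is at most $C\sum_j(1+w(I_j))g_j<\infty$.

*Necessity of (E).* Suppose that $\sum t_n^D<\infty$, and take deterministic costs. Let $x\notin S^*$ attain the maximum in (3). With positive probability, $X_2=x$. As long as the incumbent remains $x$, (7) and $\theta>1-\rho$ give $M_n\le C\bar t_n$. Only better walks can replace $x$, and they all satisfy $d(x,y)\ge D$. By (8) and (9), the conditional probability of a replacement in round $n$ is at most
$$\min\{1-e^{-AH},\ C\bar t_n^{\,D}\}.$$
These numbers are bounded away from one, and they are summable by (10). With positive probability, $x$ is therefore never replaced.

*Necessity of (S$_p$).* We may assume (E), so $U_n\to\infty$. Suppose that (S$_p$) fails. We construct a noise model in $\mathcal N_p$ for which the probability in (5) is zero.

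*Case 1: (S$_{\exp}$) fails.* Then $\log U_v\ge\varepsilon N_v$ for some $\varepsilon>0$ and infinitely many $v$. Let all costs be normal with variance $\Delta^2/\varepsilon$. Comparisons between distinct optimal walks are won with probability $1/2$. The standard normal distribution function satisfies $\Phi(-u)\ge ce^{-u^2}$ for $u\ge0$. For such $v$ and all $n\le v$,
$$a_n(x,y)\ge\Phi\big(-\sqrt{\varepsilon N_v/2}\big)\ge c\,U_v^{-1/2}.$$
Fix $u\ge2$ and apply Lemma 5 to $I=[u,v]$. Since $U_v^{-1/2}(U_v-U_{u-1})\to\infty$, the incumbent stays in $S^*$ from round $u$ on with probability zero. This holds for every $u$.

*Case 2: (S$_{\exp}$) holds.* Then $p$ is finite, $N_n\to\infty$, all $I_j$ are finite, and (12) fails. Choose $j_3<j_4<\cdots$ with
$$w(I_{j_i})\ge4^i\,2^{j_i(p-1)}.$$
Let $\xi$ take the value $4\Delta2^{j_i}$ with probability $\pi_i=2^{-i-pj_i}$ for $i\ge3$, and the value zero otherwise. Then $\mathbb E\xi^p<\infty$ and $\mathbb E\xi\le\Delta$. With an independent standard normal variable $\zeta$, let the cost be $F(x)+\zeta$ for $x\in S^*$ and $F(y)+\zeta+\mathbb E\xi-\xi$ for $y\notin S^*$. This model belongs to $\mathcal N_p$, and comparisons between distinct optimal walks are again won with probability $1/2$.

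Let $n\in I_{j_i}$, $x\in S^*$ and $y\notin S^*$. The constant terms in $Z_1+\dots+Z_{N_n}$ add up to at most $2\Delta N_n<4\Delta2^{j_i}$. Hence $y$ wins if the normal terms have a negative sum and at least one copy of $\xi$ equals $4\Delta2^{j_i}$. Therefore
$$a_n(x,y)\ge\tfrac12\big(1-(1-\pi_i)^{2^{j_i}}\big)\ge\tfrac14\,2^{j_i}\pi_i=:h_i.$$
Now $h_iw(I_{j_i})\ge2^i/4\to\infty$ and $\min I_{j_i}\to\infty$. By Lemma 5, the probability in (5) is zero.

*Part (c).* By (8) and Lemma 2, an ant traverses a non-optimal walk with probability at most $\mathbb P(X_n\notin S^*)+C\bar t_n$, which tends to zero. An arc on no optimal walk is eventually never reinforced, so its pheromone tends to zero by (4). If $S^*=\{x^*\}$, each arc of $x^*$ is eventually always reinforced. Once also $t_{n+1}<\rho/L$, its update is $\tau\mapsto(1-\rho)\tau+\rho/L(x^*)$, whose iterates tend to $1/L(x^*)$. □

**Proof of Theorem 2.** Let $b_n$ be the inner sum in (6). Take $u\ge2$ so large that $t_{n+1}\ge(1-\rho)t_n>0$ for $n\ge u$, and suppose that $X_u=x^*$. Until the next replacement, (7) gives
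$$M_n=\max\{(1-\rho)^{n-u}M_u,\ t_n\}\le(H/t_u)\,t_n.$$
By (8) and (9), the conditional probability of a replacement in round $n$ then lies between
$$c\,(t_u/H)^L\,b_n\qquad\text{and}\qquad\min\{1-e^{-AH},\ C(1-\rho)^{n-u}+Cb_n\}.$$
If $\sum b_n=\infty$, the lower bound shows that $x^*$ is almost surely replaced. Since this holds for all large $u$, convergence has probability zero.

If $\sum b_n<\infty$, the upper bound shows that $\mathbb P(X_n\to x^*\mid\mathcal F_u)\ge c$ on $\{X_u=x^*\}$, with $c$ independent of $u$. As before, $\inf_na_n(x,x^*)>0$ for $x\ne x^*$. Hence, whatever the incumbent,
$$\mathbb P(X_{n+1}=x^*\mid\mathcal F_n)\ge c\,t_n^L(t_n/M_n)^L.$$
By Lemma 3 and the conditional Borel–Cantelli lemma, $X_u=x^*$ infinitely often, almost surely. So $\mathbb P(X_n\to x^*\mid\mathcal F_u)$ almost surely does not tend to zero, and Lévy's zero-one law completes the proof. □

**Remark 1.** The sufficiency proof for $p=\exp$ does not use monotonicity of $N_n$. With parts (b) and (c), it therefore contains Theorem 1 of [11]. For the bound $t_n\sim c/\log n$ used there, the exact requirement in Theorem 1(a) is $N_n/\log n\to\infty$ for $\mathcal N_{\exp}$, and $N_n=\Omega((n/\log n)^{1/(p-1)})$ for $\mathcal N_p$ with $p>1$.

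For a single instance, Theorem 2 gives the exact constant. Assume a unique optimum, a fair rule, normal costs with variances $\sigma^2(x)>0$, $t_n\sim c/\log n$ and $N_n=\lceil b\log n\rceil$ for $n\ge2$. Put
$$b(y)=\frac{2(\sigma^2(y)+\sigma^2(x^*))}{(F(y)-F(x^*))^2}.$$
Then $a_n(x^*,y)$ has exact order $n^{-b/b(y)}(\log n)^{-1/2}$. By (6), S-ACO converges to $x^*$ with probability one if $b\ge\max_{y\ne x^*}b(y)$, and with probability zero otherwise.

**Remark 2.** With a fair rule, $t_n=n^{-1/D}$ and $N_n=n$, assertion (5) holds on all of $\mathcal N_p$ if and only if $p\ge2-1/D$. With $t_n\sim c/\log n$, the same sample sizes require $p\ge2$.

Moreover, *every* nondecreasing unbounded sequence $N_n$ suffices for $\mathcal N_1$ with a suitable bound. Put $t_n=1/\log(i+1)$ in the first round of the $i$-th nonempty interval $I_j$, and $t_n=0$ in all other rounds $n\ge2$. Then (12) holds with $p=1$, and all series $\sum t_n^a$ diverge. By Theorem 1(b), this schedule works for every graph, objective and selection rule.

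**Remark 3.** In the presence of ties, (5) cannot in general be strengthened to convergence of $X_n$. Suppose that $|S^*|\ge2$, that the costs are normal with positive variances, and that $t_n\sim c/\log n$. In each round, the incumbent is replaced by a different, optimal walk with conditional probability at least $c\,t_n^{sL}(t_n/M_n)^{sL}$. By Lemma 3, this happens infinitely often. Thus uniqueness can be removed from the theorem of [11], but only if convergence to a walk is replaced by convergence to the set $S^*$.

## 6 Modifications

A change of step 2 restores convergence to a single walk and also saves most of the simulation runs.

**Step 2′** (for $n\ge2$). If $Y_n=X_n$, keep the incumbent without a comparison. Otherwise, draw an independent integer $J$ with $\mathbb P(J=j)=2^{-j}$, $j\ge1$. Generate $Z_1,Z_2,\dots$ one at a time, and reject the challenger as soon as
$$Z_1+\dots+Z_k+k/J\ge0.\tag{13}$$
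Accept it if (13) fails for all $k\le N_n$.

Early rejection of a challenger that falls behind is an established idea; see Gong, Ho and Zhai [8] and Hutter, Hoos and Leyton-Brown [14]. Acceptance margins are also standard; see [19], [20] and their references. The following theorem shows what their combination achieves in S-ACO, with no knowledge of the scale or the moments of the noise.

**Theorem 3.** *Use step 2′. Let $\sum_nt_n^{rD}=\infty$ and $U_n=O(N_n)$, the latter being true for $N_n=n$. Then (5) holds for every noise model in $\mathcal N_1$.*

*Suppose in addition that the optimum is unique, or that the model lies in $\mathcal N_p$ for some $p>1$. Then almost surely $X_n$ is eventually equal to one optimal walk $X_\infty$, and $\tau_e(n)\to\mathbf 1[e\in X_\infty]/L(X_\infty)$. The probability that a given ant traverses $X_\infty$ tends to one. The number $B_k$ of simulation runs in the first $k$ comparisons satisfies $\limsup_kB_k/k\le C$ almost surely, for a deterministic constant $C$ depending on the instance.*

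*Proof.* Lemmas 1 to 4 involve the comparison only through $a_n(x,y)$, so they remain valid. Let $T=T(x,y)\le\infty$ be the first $k\ge1$ satisfying (13). Then $a_n(x,y)=\mathbb P(T>N_n)$.

We first record a standard consequence of Wald's identity. Let $W_\nu$ be i.i.d. with mean $\mu>0$, and let $T_W$ be the first $k\ge1$ with $W_1+\dots+W_k\ge0$. If $K\ge0$ satisfies $\mathbb E(W_1-K)^+\le\mu/2$, then
$$\mathbb ET_W\le2K/\mu.\tag{14}$$
Indeed, for $T'=\min(T_W,k)$ the sum of the first $T'-1$ terms is at most zero, so
$$\sum_{\nu\le T'}W_\nu\le W_{T'}\le K+\sum_{\nu\le T'}(W_\nu-K)^+.$$
Taking expectations gives $\mu\,\mathbb ET'\le K+\mu\,\mathbb ET'/2$. Letting $k\to\infty$ proves (14).

We now distinguish three kinds of challenger.

*If $F(y)>F(x)$,* take $W_\nu=Z_\nu$. A suitable $K$ exists by integrability, and $T\le T_W$. Hence $\mathbb ET<\infty$.

*If $F(y)=F(x)$ and the model lies in $\mathcal N_p$ with $p>1$,* condition on $J=j$. Take $W_\nu=Z_\nu+1/j$ and $K=1+(2j(1+\mathbb E|Z_1|^p))^{1/(p-1)}$. Then
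$$\mathbb E(W_1-K)^+\le\frac{\mathbb E|Z_1|^p}{(K-1)^{p-1}}\le\frac1{2j}.$$
By (14), $\mathbb E(T\mid J=j)\le Cj^{p/(p-1)}$. Hence again $\mathbb ET<\infty$.

*If $F(y)<F(x)$,* condition on a value $J=j$ with $1/j<F(x)-F(y)$. The random walk in (13) tends to $-\infty$, so it attains its maximum for a last time. Some deterministic index is this last time with positive probability. By stationarity of the increments, the walk has positive probability of being negative at all times $k\ge1$. Thus $\inf_na_n(x,y)\ge\mathbb P(T=\infty)>0$.

Whenever $\mathbb ET<\infty$, the assumption $U_n\le CN_n$ and (10) give
$$\sum_n\bar t_n\,a_n(x,y)\le\mathbb E\sum_{n:\,U_n\le CT}\bar t_n\le C\,\mathbb ET<\infty.$$
Lemma 4 now yields (5) and, under either additional assumption, the existence of $X_\infty$. The assertions on pheromone values and ants follow as in Theorem 1(c).

By Lemma 1, a comparison takes place in round $n$ with conditional probability at least $ct_n^r$, so there are infinitely many comparisons. Successive comparisons of a fixed ordered pair $(x,y)$ use independent copies of $T(x,y)$, and each costs at most $2\min(T,N_n)$ runs. All but finitely many comparisons have an optimal incumbent, and for these pairs $\mathbb ET<\infty$. The strong law of large numbers, applied to each such pair, gives
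$$\limsup_k B_k/k\le2\max_{x\in S^*,\,y\ne x}\mathbb ET(x,y).\qquad\square$$

**Remark 4.** The additional assumption in Theorem 3 cannot simply be omitted, for this or any other sampling algorithm. The reason is the rare-outlier construction of Bahadur and Savage [2]; compare Dembo and Peres [5]. Consider an algorithm that draws finitely many samples per round and whose output is almost surely eventually optimal on all two-solution instances with bounded costs and distinct means.

Let $x$ have cost zero. Define $\mu_i$ by $\mu_1+\dots+\mu_i=(-1/2)^i$. Let $\xi_i$ be independent, equal to $\mu_i/\delta_i$ with probability $\delta_i$ and to zero otherwise. In instance $i$, give $y$ the cost $\xi_1+\dots+\xi_i$, so that $y$ is optimal exactly for odd $i$. Start with $\delta_1=1/2$ and $n_0=k_0=1$. Given $\delta_1,\dots,\delta_i$, choose $n_i>n_{i-1}$ and $k_i\ge k_{i-1}$ such that in instance $i$, with probability at least $1-2^{-i}$, the output of round $n_i$ is correct and uses at most $k_i$ samples of $y$. Then put $\delta_{i+1}=2^{-i-1}/k_i$.

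Now give $y$ the cost $\sum_i\xi_i$, which is integrable with mean zero. Under the natural coupling, its first $k_i$ samples agree with those of instance $i$ with probability at least $1-2^{-i}$. By the Borel–Cantelli lemma, the outputs in the rounds $n_i$ eventually alternate between $x$ and $y$.

## 7 Conclusion

For fair selection, nondecreasing sample sizes and vanishing pheromone bounds, we have determined exactly which schedules make the stored solution of S-ACO almost surely eventually optimal on a given moment class. The graph and the objective enter only through the depth $D$, and the noise enters only through one growth condition linking the two schedules. With a sequential comparison, any moment of order greater than one gives convergence to a single optimal walk at a bounded long-run average cost per comparison.

These results are asymptotic, and their constants may be large for large graphs. Finite-time bounds for particular problem classes, and a corresponding criterion for the rank-based updates proposed in [11], are not addressed here.
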